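# Simulation of Adaptive Linear Information by Random Function Values

Claude

*Autonomous unpublished manuscript*

Key words and phrases: information operator, adaption, randomization, Lipschitz condition, nonlinear equations, complexity.

**Abstract.**

Let $f$ be a function on a set of $d$ points, bounded by one. Let $N_n$ be a deterministic information operator made of $n$ arbitrary linear functionals, chosen adaptively. We construct a randomized procedure which reads $O(n\delta^{-2}\ln^7(d/\gamma))$ values of $f$ and, with probability at least $1-\gamma$, returns the exact information $N_n(g)$ of some $g$ with $\max|g-f|\le\delta$. Hence, for every problem which tolerates such a perturbation of the input, linear or not, one linear functional is worth at most $O(\delta^{-2}\ln^7(d/\gamma))$ random function values. In general the factor $n\delta^{-2}$ cannot be reduced and randomization cannot be avoided.

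For Lipschitz functions on $[0,1]^m$ the cost remains linear in $n$, with an overhead polynomial in $m$ and in the inverse relative accuracy. As an application, consider systems of $m\ge2$ equations with Lipschitz constant $K$ and opposite signs on opposite faces of the cube. For fixed $m$, the number of arbitrary linear functionals which a deterministic algorithm needs to reach residual $\varepsilon$ is $(K/\varepsilon)^{m-1}$ up to logarithmic factors.

## 0. Introduction.

An algorithm may learn about a function $f$ in two ways:

$$(0.1)\qquad \text{standard information:}\qquad f(x_1),\dots,f(x_n),$$

$$(0.2)\qquad \text{linear information:}\qquad \lambda_1(f),\dots,\lambda_n(f).$$

Here the $\lambda_t$ are arbitrary linear functionals. Each point or functional may depend on the values already obtained.

Sikorski [16, Theorem 4.1] compared the two for one nonlinear problem: find $x^*$ with $|f(x^*)|\le\varepsilon$, where $f$ is a Lipschitz function known to have a zero. He found that (0.2) is asymptotically no better than (0.1). His proof uses the fact that the zero can be hidden in any one of many disjoint cubes. This is not possible when the zero is forced by boundary conditions, since subdivision then locates it faster than a complete search.

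We ask how much (0.2) can gain over (0.1) for an *arbitrary* problem. Against deterministic function values the gain can be exponential in the dimension, as integration shows. Against random function values it is small. We prove that every deterministic algorithm using $n$ linear functionals can be run on a function $f$ with $d$ values in $[-1,1]$ by reading

$$(0.3)\qquad O\big(n\,\delta^{-2}\ln^7(d/\gamma)\big)$$

of these values. With probability at least $1-\gamma$, the result is exactly what the algorithm returns on some $g$ within $\delta$ of $f$ in the maximum norm. We count only function values, not the arithmetic done on them. Thus a lower bound for randomized standard information gives a lower bound for deterministic linear information, whenever the hard inputs tolerate small perturbations.

It is not enough to estimate each functional separately by Monte Carlo. The algorithm may ask for $\lambda_1$ and then for $\lambda_1+10^{-100}\lambda_2$, and subtract. The answers must therefore be accurate on the whole span of the functionals. Moreover this span is chosen in response to our errors, and an answer once given is never revised.

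Earlier comparisons of (0.1) and (0.2) mostly concern particular problems. For the approximation of functions see Wasilkowski and Woźniakowski [19] and the survey [13]. For optimization and related problems see Wasilkowski [18]. Krieg, Novak and Ullrich [12] ask how far such comparisons extend to more general linear problems. Two works are close to ours in form. Kerger, Molinaro, Jiang and Basu [11] turn inexact first order information on a convex function into exact information on a nearby one. In [20, Theorem 10], linear measurements of a Gaussian random matrix are simulated by matrix-vector products with a nearby matrix. We know of no earlier bound like (0.3) for arbitrary bounded inputs and adaptive functionals.

Several of our tools are known. Our sampling probabilities are a form of Lewis weights [15], [6], the usual tool for a subspace fixed in advance. The determinant argument which bounds their total is similar to that of [5]. Adding noise to protect a reused sample comes from adaptive data analysis [7], [2]. We argue through posterior distributions, as in [10], and account for each sample point separately, as in [8]. The hyperbolic cosine potential is familiar from balancing games [17]. The new step is a way of replacing samples and noise during the computation which preserves all earlier answers and keeps the total perturbation small at every point.

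The paper is arranged as follows. Section 1 states the main theorem. Section 2 contains two lemmas, and Section 3 constructs and analyzes the procedure. Section 4 shows that (0.3) is optimal up to the logarithms. Section 5 treats Lipschitz functions. Section 6 gives the applications to nonlinear systems and to monotone functions. Section 7 discusses limitations and open problems.

## 1. Basic definitions and the main theorem.

Let $X$ be a set with $d\ge2$ elements. For $a,f\in\mathbb R^X$ put $\langle a,f\rangle=\sum_x a(x)f(x)$. We write $\|\cdot\|$ for the maximum norm and $|\cdot|_2$ for the Euclidean norm. An *information operator* of cardinality $n\ge1$ has the form

$$(1.1)\qquad N_n(f)=[y_1,\dots,y_n],\qquad y_t=\langle a_t,f\rangle,\qquad a_t=a_t(y_1,\dots,y_{t-1})\in\mathbb R^X .$$

We call the $a_t$ *rows*. No regularity of the maps $a_t(\cdot)$ is assumed.

A *$(\delta,\gamma)$-simulation* of $N_n$ with *cost* $Q$ is a randomized procedure which reads at most $Q$ values of $f$ and returns $y\in\mathbb R^n$ such that, whenever $\|f\|\le1$,

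$$(1.2)\qquad \Pr\{\,y=N_n(g)\text{ for some } g \text{ with } \|g-f\|\le\delta\,\}\ge1-\gamma .$$

Throughout, $C$ denotes an absolute constant which may change from one formula to another.

**Theorem 1.1:** Let $0<\delta\le1$ and $0<\gamma\le1/2$. Every information operator (1.1) has a $(\delta,\gamma)$-simulation with cost at most

$$(1.3)\qquad C\,n\,\delta^{-2}\ln^7(d/\gamma).$$

The simulation produces $y_t$ before it is told $a_{t+1}$. □

**Remark 1.1:** Suppose that $N_n$ consists of adaptively chosen linear functionals on any real linear space, and that $w\mapsto g_0+Tw$ is an affine map of $\mathbb R^X$ into that space. After known numbers are subtracted, $w\mapsto N_n(g_0+Tw)$ has the form (1.1). This is how we apply the theorem in infinite dimension. The functionals need not be continuous. □

We first dispose of measurability.

**Lemma 1.1:** It is enough to prove Theorem 1.1 for Borel maps $a_t(\cdot)$. The resulting simulation of a general $N_n$ has only countably many possible outputs. □

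**Proof:** Given $u_0\in\mathbb R^X$, define $u_t$ and $y_t$ successively. Let $a_t=a_t(y_1,\dots,y_{t-1})$. If $a_t$ lies in the span of the earlier rows, put $u_t=u_{t-1}$. Otherwise choose $w_t$, depending only on $y_1,\dots,y_{t-1}$, which is orthogonal to the earlier rows and satisfies $\|w_t\|=\delta/(2n)$ and $\langle a_t,w_t\rangle>0$. Put $u_t=u_{t-1}-\theta_tw_t$, where $\theta_t\in[0,1)$ makes $\langle a_t,u_t\rangle$ an integer multiple of $\langle a_t,w_t\rangle$. In both cases let $y_t=\langle a_t,u_t\rangle$.

Then $y=N_n(u_n)$ and $\|u_n-u_0\|\le\delta/2$. Only countably many vectors $y$ occur. By induction, $\theta_t$ and $y_t$ are Borel functions of $\langle a_1,u_0\rangle,\dots,\langle a_t,u_0\rangle$. These last numbers therefore form a Borel information operator applied to $u_0$. A $(\delta/2,\gamma)$-simulation of it gives a $(\delta,\gamma)$-simulation of $N_n$. □

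## 2. Weights and Corrections.

Put $J=\lceil\log_2d\rceil$ and $L=J+1\ge2$. We maintain a *weight* $s(x)\in\{1,2,4,\dots,2^J\}$ at each point. A point with a small weight will be sampled with a large probability. Initially $s\equiv2^J$.

Let $A$ be the matrix of the linearly independent rows answered so far, and let $\alpha_x$ be its column with index $x$. Define

$$(2.1)\qquad M=\sum_xs(x)\alpha_x\alpha_x^T,\qquad h(x)=\alpha_x^TM^{-1}\alpha_x,\qquad P(x',x)=s(x')\,\alpha_{x'}^TM^{-1}\alpha_x .$$

If $A$ is empty, put $h=0$ and $P=0$. We have $AP=A$, and

$$(2.2)\qquad h(x)=\max\Big\{b(x)^2:\ b\text{ in the row space of }A,\ \sum_{x'}s(x')b(x')^2\le1\Big\}.$$

Hence $s(x)h(x)\le1$. Also, $h$ does not decrease when a row is appended or weights are lowered, and it at most doubles when some weights are halved.

The weights change by the following rule. Suppose that a row $a$ outside the row space of $A$ arrives. Let $A^+$ be $A$ with $a$ appended, and let $h^+$ be defined by (2.1) for $A^+$. As long as the set

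$$(2.3)\qquad S=\{x:\ s(x)^2h^+(x)>1\}$$

is not empty, halve $s$ on $S$ and recompute $h^+$. Each such step is a *round*. When $S$ is empty, replace $A$ by $A^+$. Since $s^2h^+\le s$, only weights $s(x)\ge2$ are halved. So there are at most $dJ$ rounds.

For the analysis we add a *closing round* after the last answer. In it $S=X$ and the weights do not change. For round $k$, let $S_k$ be its set and $s_k$ the weights after it. Let $A_k$ be the matrix $A$ at that time, without the pending row, and let $P_k$ be defined by $A_k$ and $s_k$. Put

$$(2.4)\qquad q_k(x')=\sum_{x\in S_k}s_k(x)P_k(x',x)^2 .$$

Every point belongs to at most $L$ of the sets $S_k$.

**Lemma 2.1:** For every sequence of $n$ rows:

(i) $s(x)^2h(x)\le2$ before and after each round, and $|P_k(x',x)|\le2/s_k(x)$;

(ii) $\sum_k\sum_{x\in S_k}1/s_k(x)\le3nJ$, where the closing round is omitted;

(iii) $\sum_kq_k(x')\le5L$ for every $x'$, where the closing round is included. □

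**Proof:** (i) When a row is appended we have $s^2h\le1$. In a round, $h$ at most doubles. Off $S$ we had $s^2h\le s^2h^+\le1$ before the round, and on $S$ the factor $s^2$ is divided by four. So the bound $s^2h\le2$ persists. The Cauchy-Schwarz inequality now gives $|P(x',x)|\le s(x')\sqrt{h(x')h(x)}\le2/s(x)$.

(ii) Consider

$$\ln\det(A^+\operatorname{diag}(s)A^{+T})-\ln\det(A^+A^{+T}).$$

This quantity starts at zero and is never negative. A new row multiplies each determinant by its squared distance from the earlier rows, in the respective norm. So it adds at most $J\ln2$. By the inequality $\ln\det(I-W)\le-\operatorname{tr}W$ for $0\le W<I$, round $k$ subtracts at least

$$\sum_{x\in S_k}s_k(x)h^+(x)\ge\sum_{x\in S_k}\frac1{4s_k(x)},$$

where $h^+$ is taken before the round. Since $4\ln2<3$, (ii) follows.

(iii) Let $M$ and $M'$ be the matrices (2.1) before and after an ordinary round. Then $0\le M-M'\le M'$. Since $1-(1+t)^{-1}\ge t/2$ on $[0,1]$,

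$$M'^{-1}-M^{-1}\ge\tfrac12M'^{-1}(M-M')M'^{-1}.$$

Now $M-M'=\sum_{x\in S_k}s_k(x)\alpha_x\alpha_x^T$. Hence $q_k(x')$ is at most $2s_k(x')^2$ times the increase of $h(x')$ in round $k$. The function $h$ never decreases during the run. By (i), the rounds sharing one value of $s_k(x')$ therefore contribute at most $4$, and there are at most $L$ such values. The closing round contributes $s(x')^2h(x')\le2\le L$. □

In round $k$ we shall have to remove a large vector $D_k$, supported on $S_k$, without changing the earlier answers. We compensate by a *correction* $c_k$. Fix $\rho>0$ and put $\tau=2L\rho$. Define

$$V_k(x)=\sum_{i\le k}\Big(\frac\rho\tau\,\mathbf 1_{S_i}(x)+\frac{\rho^2}{\tau^2}\,q_i(x)\Big),\qquad \Phi_k(c)=\sum_xe^{-V_k(x)}\cosh\frac{c(x)}\tau .$$

By Lemma 2.1, $V_k\le\frac12+\frac5{4L}<2$. Starting from $c_0=0$, let

$$(2.5)\qquad c_k\text{ minimize }\Phi_k(c)\text{ subject to }A_kc=A_k(c_{k-1}+D_k).$$

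The minimizer is unique and depends continuously on the data. Let $c_*$ be the correction after the closing round.

**Lemma 2.2:** Let $(\mathcal G_k)$ be a filtration such that $A_k,s_k,S_k$ are $\mathcal G_{k-1}$-measurable. Let $D_k=\beta_k+\Delta_k$, where both terms are $\mathcal G_k$-measurable and supported on $S_k$. Suppose that there are events $\Gamma_k\in\mathcal G_k$ such that $\|\beta_k\|\le\rho$ on $\Gamma_k$, and

$$(2.6)\qquad \mathbb E\big[\mathbf 1_{\Gamma_k}e^{\langle\theta,\Delta_k\rangle}\mid\mathcal G_{k-1}\big]\le\exp\Big(\rho^2\sum_{x\in S_k}s_k(x)\theta(x)^2\Big)$$

for every $\mathcal G_{k-1}$-measurable $\theta$ with $|\theta(x)|\le1/(\rho s_k(x))$. Then for every $\Lambda>0$,

$$(2.7)\qquad \Pr\{\text{all }\Gamma_k\text{ occur and }\|c_*\|>\tau\Lambda\}\le15\,d\,e^{-\Lambda}.\qquad\square$$

**Proof:** Since $A_kP_k=A_k$, the vector $c=c_{k-1}+\beta_k+P_k\Delta_k$ is feasible in (2.5). By Lemma 2.1(i) we may take $\theta=\pm P_k(x',\cdot)/\tau$ in (2.6). This gives

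$$\mathbb E\big[\mathbf 1_{\Gamma_k}e^{\pm c(x')/\tau}\mid\mathcal G_{k-1}\big]\le e^{\pm c_{k-1}(x')/\tau}\,e^{V_k(x')-V_{k-1}(x')}.$$

Multiply by $\frac12e^{-V_k(x')}$ and sum over $x'$ and both signs. As $\Phi_k(c_k)\le\Phi_k(c)$, the sequence $\mathbf 1_{\Gamma_1\cap\dots\cap\Gamma_k}\Phi_k(c_k)$ is a nonnegative supermartingale. Its initial value is $d$, and the number of rounds is bounded. Finally $\Phi_k(c_k)\ge\frac12e^{-2}e^{\|c_k\|/\tau}$. Markov's inequality and $2e^2<15$ give (2.7). □

Rule (2.5) uses only $D_k$. This matters, because the decomposition $D_k=\beta_k+\Delta_k$ will depend on values of $f$ which have not been read.

## 3. The Simulation.

In this section we prove Theorem 1.1. The maps $a_t(\cdot)$ are Borel, and $f$ is fixed with $\|f\|\le1$. Put

$$(3.1)\qquad \Lambda=\ln\frac{25dL}\gamma,\qquad \rho=\frac\delta{4L\Lambda},\qquad \sigma=\frac\rho{4\sqrt\Lambda},\qquad R=\frac{640L\Lambda}{\rho^2}.$$

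Then $\tau\Lambda=\delta/2$.

A *sample at $x$ with weight $s$* is the number $f(x)I/\pi$. Here $\pi=\min(1,R/s)$, and the *indicator* $I$ is a Bernoulli variable with mean $\pi$. We read $f(x)$ only if $I=1$. If $\pi=1$ the sample equals $f(x)$. A Bernoulli variable with mean $p$ satisfies

$$(3.2)\qquad \mathbb E\,e^{\lambda(I-p)}\le e^{p\lambda^2}\qquad\text{for }|\lambda|\le1.$$

So the error $e$ of a sample with weight $s$ satisfies $\mathbb E\exp(\theta e)\le\exp(\theta^2s/R)$ for $|\theta|\le R/s$.

We also use centered normal variables $G(x,j)$, $0\le j\le J$, with variances $\sigma^2\omega_j$, where $\omega_0=1$ and $\omega_j=2^{j-1}$ for $j\ge1$. When $s(x)=2^i$, the pairs $(x,0),\dots,(x,i)$ are *active*, and $Z(x)$ is the sum of their variables. Since $\omega_0+\dots+\omega_i=2^i$, the numbers $\omega_j$ of the active pairs at $x$ add up to $s(x)$. All indicators and normal variables are independent. We regard them as drawn in advance, with two indicators for each point and each possible weight.

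The procedure maintains the vector

$$(3.3)\qquad u=F+Z+v+c'+c''.$$

Initially $F(x)$ is a sample with weight $2^J$, and $v=c'=c''=0$. When $a_t$ arrives, the procedure carries out the rounds prescribed by (2.3), if any, and answers $y_t=\langle a_t,u\rangle$. Round $k$ has three steps.

1. Halve $s$ on $S_k$. For $x\in S_k$, let $G_x$ be the variable which becomes inactive. Put $D_k''(x)=G_x+v(x)/2$, and halve $v(x)$.
2. For $x\in S_k$, take two new samples $F^\circ(x)$ and $F^\bullet(x)$ with weight $s_k(x)$. Put $D_k'(x)=F(x)-F^\circ(x)$, and replace $F(x)$ by $F^\bullet(x)$. Add $W_k=P_k(F^\circ-F^\bullet)$ to $v$.
3. Update $c'$ by (2.5) with $D_k'$, and update $c''$ by (2.5) with $D_k''$.

The vectors $D_k',D_k'',F^\circ,F^\bullet$ vanish off $S_k$.

The noise $Z$ conceals which points have been sampled. The old sample and the old noise are correlated with the rows, so they are removed by the nonlinear rule (2.5). The new sample must stay concealed, so it is compensated linearly, through $v$. The auxiliary sample $F^\circ$ separates these two operations.

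The three steps change $Au$ by $-AD_k''$, by $-AD_k'$, and by $AD_k'+AD_k''$, respectively. Thus a round preserves $Au$, and at the end $y=N_n(u)$.

In the closing round, which is not executed, we put $D'=F-f$ and $D''=Z+v$ and apply step 3. Then

$$(3.4)\qquad g=f+c_*'+c_*''$$

satisfies $Ag=Au$, and hence $N_n(g)=y$. It remains to bound $c_*'$ and $c_*''$.

**Lemma 3.1:** With probability at least $1-2de^{-\Lambda}$, we have $\|v\|\le\rho/2$ after every ordinary round. □

**Proof:** The samples $F^\circ,F^\bullet$ of a round use indicators independent of everything before it. By (3.2) and Lemma 2.1(i), for $|\lambda|\le R/2$ the conditional expectation of $\exp(\lambda W_k(x))$ is at most $\exp(2\lambda^2q_k(x)/R)$. Take $\lambda=R\rho/(80L)$. The maximal inequality for supermartingales and Lemma 2.1(iii) give

$$\Pr\Big\{\max_k\Big|\sum_{i\le k}W_i(x)\Big|>\frac\rho4\Big\}\le2\exp\Big(-\frac{\lambda\rho}4+\frac{10L\lambda^2}R\Big)=2e^{-\Lambda}.$$

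After round $k$ we have $v(x)=\sum_{i\le k}\frac{s_k(x)}{s_i(x)}W_i(x)$. The coefficients are positive and increase to one. By summation by parts, $|v(x)|$ is at most twice the above maximum. □

We call the following numbers, in their order of appearance, the *observations*:

- $\langle a,F+Z+v\rangle$, at the time when an independent row $a$ is answered;
- $D_k''(x)$, for $x\in S_k$ in an ordinary round $k$.

An indicator is *disclosed* in round $k$ if it occurs in $D_k'$. At any time the answers, rows, weights and corrections are functions of the observations made and the indicators disclosed so far. This follows by induction from (3.3) and step 3. The answer to a dependent row is determined by the earlier answers.

Write $G(x,j)=\sigma\sqrt{\omega_j}\,\xi(x,j)$, so that $\xi$ is a standard normal vector. Condition on all indicators. The $i$-th observation is then $\langle\ell_i,\xi\rangle+\mu_i$, where the vector $\ell_i$ and the number $\mu_i$ are determined by the earlier observations. Between rounds, the vectors $\ell_i$ obtained so far are a basis of a space $\mathcal L$. This space is spanned by the inactive coordinate vectors and by the vectors $(\sqrt{\omega_j}\,a(x))_{(x,j)\text{ active}}$, where $a$ is a row of $A$.

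Orthonormalize the $\ell_i$ successively to get $e_i$, and put $z_i=\langle e_i,\xi\rangle$. Rotation invariance and induction give the following standard facts. Given the first $i$ observations, $\xi$ is normal with mean $\sum_{r\le i}z_re_r$ and covariance at most the identity, and $z_{i+1}$ is standard normal. Hence

$$(3.5)\qquad \mathbb E\exp\Big(\sum_i\kappa_iz_i-\frac12\sum_i\kappa_i^2\Big)=1$$

whenever each $\kappa_i$ is determined by the observations before the $i$-th.

At a time between rounds, define the vector $\zeta_x$ by

$$\zeta_x(x',j)=\sqrt{\omega_j}\,\alpha_{x'}^TM^{-1}\alpha_x\quad\text{for active }(x',j),$$

and by zero at inactive pairs. Then $\zeta_x\in\mathcal L$. From (2.1), $AP=A$ and Lemma 2.1(i) we get

$$(3.6)\qquad |\zeta_x|_2^2=h(x)\le2/s(x)^2,$$

and, for every observation made so far,

$$(3.7)\qquad \langle\ell_i,\zeta_x\rangle=\begin{cases}\sigma a(x)&\text{if observation } i\text{ belongs to the row }a,\\ 0&\text{if it belongs to a round.}\end{cases}$$

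In particular, the orthogonal projection onto $\mathcal L$ of the coordinate vector of an active pair $(x,j)$ is $\sqrt{\omega_j}\,\zeta_x$.

**Lemma 3.2:** $\Pr\{\|c_*''\|>\delta/2\}\le(4dL+17d)e^{-\Lambda}$. □

**Proof:** Let $\mathcal G_{k-1}$ be generated by all indicators, by $D_1'',\dots,D_{k-1}''$, and by the observations preceding round $k$. Put

$$\beta_k=\mathbb E[D_k''\mid\mathcal G_{k-1}],\qquad \Delta_k=D_k''-\beta_k,\qquad \Gamma_k=\{\|\beta_k\|\le\rho\}.$$

Conditionally, $\Delta_k$ is a centered normal vector on $S_k$ with covariance at most $\sigma^2\operatorname{diag}(s_k)$. Since $\sigma\le\rho$, (2.6) holds.

Fix $(x,j)$. Let $Y$ be either $G(x,j)$ or $G(x,0)+\dots+G(x,j)$. Stop at the start of the round in which $(x,j)$ becomes inactive, or at the start of the closing round if there is no such round. The conditional mean of $Y$ at that time has the form $\sum\kappa_iz_i$, with $\kappa_i$ as in (3.5). The sum $\sum\kappa_i^2$ is the squared length of the projection onto $\mathcal L$ of the coefficient vector of $Y$. By (3.6) it is at most $\sigma^2s(x)^2h(x)\le2\sigma^2$. By (3.5) and Markov's inequality, the conditional mean exceeds $2\sigma\sqrt\Lambda=\rho/2$ in absolute value with probability at most $2e^{-\Lambda}$.

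There are at most $2dL$ variables $Y$. For $x\in S_k$, the number $\beta_k(x)$ is one of these conditional means plus $v(x)/2$ or $v(x)$. By Lemma 3.1, all $\Gamma_k$ occur except with probability $(4dL+2d)e^{-\Lambda}$. Lemma 2.2 completes the proof. □

We next show that the observations say little about a sample until it is disclosed. Fix $x$ and a weight $s$ with $\pi=R/s<1$. Let $I$ be the indicator reserved for $F(x)$ at this weight. Let $O$ be the sequence of observations preceding the round in which $I$ is disclosed. If $I$ is never used, let $O$ consist of all observations.

**Lemma 3.3:** Let $\mathcal H$ be a $\sigma$-field contained in the one generated by $O$ and the indicators other than $I$. With probability at least $1-2e^{-\Lambda}$,

$$(3.8)\qquad \big|\Pr\{I=1\mid\mathcal H\}/\pi-1\big|\le\rho.\qquad\square$$

**Proof:** Condition on the other indicators. The $i$-th term of $O$ is

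$$\langle\ell_i,\xi\rangle+\mu_i+Iw_i .$$

Here $\ell_i,\mu_i,w_i$, and the decision that $O$ has ended, are functions of the earlier observations which do not involve $I$. We claim that for each value of $O$ there is a vector $\zeta$ such that

$$(3.9)\qquad w_i=\langle\ell_i,\zeta\rangle\ \text{ for all } i,\qquad |\zeta|_2\le\chi:=\frac{2\sqrt2}{R\sigma}\le\frac\rho{100\sqrt\Lambda}.$$

If $I$ is never used, take $\zeta=0$. Otherwise let $\zeta^0$ be the vector $\zeta_x$ just after the round which creates the sample, with $\zeta^0=0$ for an initial sample. Let $\zeta^1$ be the vector $\zeta_x$ at the end of $O$. Put

$$\zeta=\frac{f(x)}{\pi\sigma}\,(\zeta^1-\zeta^0).$$

The weight of $x$ is $s$ at both times, so (3.6) gives the bound on $|\zeta|_2$.

Observations made up to the end of the creating round do not involve $I$. By (3.7), their vectors $\ell_i$ are orthogonal to $\zeta$.

In later observations, $I$ enters through $F(x)$ and through $v$. Through $F(x)$ it adds $If(x)a(x)/\pi$ to the observation of a row $a$, and nothing to the observations of a round. By (3.7), the term with $\zeta^1$ accounts for this. To $v(x')$ it contributes

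$$-I\,\frac{f(x)}\pi\,s(x')\,\alpha_{x'}^TM^{-1}\alpha_x .$$

Here $\alpha$ and $M$ are taken at the time of creation. The weight $s(x')$ is the current one, since $v(x')$ and $s(x')$ are always halved together. This is exactly the change of $Z(x')$ caused by shifting $\xi$ by $-If(x)\zeta^0/(\pi\sigma)$. When $s(x')$ is halved, the half of this contribution which enters $D_k''(x')$ equals the change of $G_{x'}$ under the same shift. So the term with $\zeta^0$ accounts for $v$, and (3.9) is proved.

Let $\Pr_0$ and $\Pr_1$ be the laws of $O$ for $I=0$ and $I=1$. After orthonormalization, $I=1$ shifts the $i$-th standard normal variable by a number $\kappa_i$. This number is determined by $\ell_1,\dots,\ell_i$ and $w_1,\dots,w_i$, and hence by the earlier observations. By (3.9), $\kappa_i=\langle e_i,\zeta\rangle$, so $\sum\kappa_i^2\le\chi^2$. Under $\Pr_0$, the likelihood ratio $U=d\Pr_1/d\Pr_0$ equals $\exp(\sum\kappa_iz_i-\frac12\sum\kappa_i^2)$. By (3.5),

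$$(3.10)\qquad \mathbb E_0U^p\le e^{p(p-1)\chi^2/2}\qquad\text{for }p\le0\text{ and for }p\ge1.$$

Now average over the other indicators, which are independent of $I$. By Jensen's inequality, (3.10) also holds for the likelihood ratio $U_{\mathcal H}=\mathbb E_0[U\mid\mathcal H]$ on $\mathcal H$. So for $r\ge1$ the expectations of $U_{\mathcal H}^{\pm r}$ are at most $e^{r^2\chi^2}$ under both laws. Taking $r=4\Lambda/\rho$, we get

$$\Pr\{|\ln U_{\mathcal H}|>\rho/2\}\le2e^{r^2\chi^2-r\rho/2}\le2e^{-\Lambda}.$$

By Bayes' formula, $\Pr\{I=1\mid\mathcal H\}/\pi=U_{\mathcal H}/(\pi U_{\mathcal H}+1-\pi)$. This lies between $1$ and $U_{\mathcal H}$, which gives (3.8). □

**Lemma 3.4:** $\Pr\{\|c_*'\|>\delta/2\}\le(2dL+15d)e^{-\Lambda}$. □

**Proof:** Let $\mathcal G_{k-1}$ be generated by the observations made and the indicators disclosed before round $k$. In round $k$, disclose the indicators of the old samples $F(x)$, $x\in S_k$, one at a time in a fixed order of $X$. For such an indicator $I$ with mean $\pi$, let $\hat\pi$ be its conditional mean given $\mathcal G_{k-1}$ and its predecessors in this order. Put

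$$\beta_k(x)=f(x)\Big(\frac{\hat\pi}\pi-1\Big),\qquad \Delta_k(x)=f(x)\frac{I-\hat\pi}\pi+\big(f(x)-F^\circ(x)\big).$$

The last bracket is omitted in the closing round. Then $D_k'=\beta_k+\Delta_k$.

Let $\Gamma_k$ be the event that $|\hat\pi/\pi-1|\le\rho$ for all $x\in S_k$. On this event $\|\beta_k\|\le\rho$. The data on which $\hat\pi$ is conditioned are a function of $O$ and the other indicators. So Lemma 3.3 applies to each of the at most $dL$ indicators with $\pi<1$. Thus all $\Gamma_k$ occur except with probability $2dLe^{-\Lambda}$.

It remains to check (2.6). If $\pi=1$, the first term of $\Delta_k(x)$ vanishes. Otherwise $1/\pi\le2s_k(x)/R$, so $|\theta(x)|/\pi\le2/(\rho R)\le1$. When $\hat\pi\le2\pi$, (3.2) bounds the conditional exponential moment of the first term by $\exp(4\theta(x)^2s_k(x)/R)$. The second term uses a fresh indicator and contributes at most $\exp(\theta(x)^2s_k(x)/R)$. Since $5/R\le\rho^2$, successive conditioning gives (2.6). Lemma 2.2 completes the proof. □

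**Proof of Theorem 1.1:** By Lemma 2.1(ii), the probabilities $\pi$ of all samples taken add up to at most

$$dR/2^J+6nJR\le6nLR.$$

Each indicator is fresh when first used, and $\mathbb Ee^I\le e^{2\pi}$. So, except with probability $e^{-\Lambda}$, the procedure reads at most

$$12nLR+\Lambda\le C\,n\,\delta^{-2}L^4\Lambda^3$$

values. We stop it with an arbitrary output if it would read more. This gives (1.3).

By (3.4) and Lemmas 3.2 and 3.4, we have $y=N_n(g)$ with $\|g-f\|\le\delta$, except with probability

$$(1+32d+6dL)e^{-\Lambda}\le25dLe^{-\Lambda}=\gamma.\qquad\square$$

## 4. Optimality Results.

The dependence on $n$ and $\delta$ in Theorem 1.1, and the use of randomization, are necessary even for nonadaptive information.

**Theorem 4.1:** Let $n\ge2$ and $0<\delta\le1/4$. Let $X$ consist of $n$ disjoint blocks, each with at least $2\delta^{-2}\ln(16n)$ points, and let $N_n(f)$ be the vector of block means.

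(i) Every $(\delta,1/4)$-simulation of $N_n$ has cost at least $n/(110\delta^2)$.

(ii) Every deterministic one has cost at least $(1-\delta)d$. □

**Proof:** (i) Choose independent uniform signs $b_1,\dots,b_n$. Given these, let the values of $f$ be independent signs, with mean $3\delta b_t$ on block $t$. By Hoeffding's inequality, with probability at least $7/8$ every block mean is within $\delta$ of $3\delta b_t$. So the signs of the simulated answers recover all $b_t$ with probability at least $5/8$.

A sign with mean $\pm3\delta$ has relative entropy at most $9\delta^2$ with respect to a uniform sign. By the chain rule, $Q$ values therefore carry mutual information at most $9\delta^2Q$ about $(b_1,\dots,b_n)$. Fano's inequality gives $\frac58n\ln2\le9\delta^2Q+\ln2$, and (i) follows.

(ii) Run the procedure on $f=0$. Suppose that more than a fraction $\delta$ of some block is unread. Setting these values all to $1$, or all to $-1$, does not change the output. But the two resulting block means differ by more than $2\delta$. □

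## 5. Lipschitz Functions.

Let $B=[0,1]^m$. Let $\mathrm{Lip}(K)$ be the class of maps $f:B\to\mathbb R^p$ with $\|f(x)-f(x')\|\le K\|x-x'\|$. Now $N_n$ consists of $n$ arbitrary linear functionals on the space of Lipschitz maps, chosen adaptively and deterministically.

**Theorem 5.1:** Let $0<\varepsilon\le K$, $0\le\eta\le1$ and $0<\gamma\le1/2$. Put $r=\varepsilon/(2K)$ and $\delta=r(r+\eta)/(4m)$. There is a randomized procedure which evaluates $f\in\mathrm{Lip}(K)$ at no more than

$$(5.1)\qquad C\,n\,\delta^{-2}\big(m\ln(2/\delta)+\ln(p/\gamma)\big)^7$$

points and has the following property. With probability at least $1-\gamma$, it returns $N_n(g)$ for some $g\in\mathrm{Lip}((1+\eta)K)$ with $\sup_B\|g-f\|\le\varepsilon$. □

**Proof:** Divide $B$ into $\nu^m$ equal cubes, where $\nu=\lceil1/\delta\rceil$. Let $X$ be the set of pairs consisting of a cube and one of the $p$ components. A vector $w\in\mathbb R^X$ defines a piecewise constant map $\bar w:B\to\mathbb R^p$. For a bounded measurable map $\psi$, let $(T\psi)(x)$ be its mean over the cube $(1-r)x+[0,r]^m$. This cube lies in $B$ and contains $x$.

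Let $f_0$ be the value of $f$ at the center of $B$. Let $w$ list the values of $(f-f_0)/K$ at the centers of the small cubes. Then $\|w\|\le1$. By Theorem 1.1 and Remark 1.1, within the cost (5.1) we obtain, with probability at least $1-\gamma$, the information $N_n(g)$ of

$$g=f_0+KT\bar w',\qquad\text{where }\|w'-w\|\le\delta .$$

Write $g=Tf+Te$, where $e=f_0+K\bar w'-f$. Then $\sup\|e\|\le2K\delta$. The map $Tf$ has Lipschitz constant $(1-r)K$ and is within $Kr$ of $f$. The averaging cubes at $x$ and $x'$ have a symmetric difference of relative volume at most $2m\|x-x'\|/r$. Hence $Te$ has Lipschitz constant $4mK\delta/r=(r+\eta)K$. It follows that $g\in\mathrm{Lip}((1+\eta)K)$ and $\sup\|g-f\|\le Kr+2K\delta\le\varepsilon$. □

For fixed $\eta>0$ the factor $\delta^{-2}$ is of order $(mK/\varepsilon)^2$. For $\eta=0$ it is of order $m^2(K/\varepsilon)^4$, and $g$ stays in the original class. This gives the following.

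**Corollary 5.1:** Let $\mathcal S$ be any map from $\mathrm{Lip}(K)$ to a metric space such that $\operatorname{dist}(\mathcal S(f),\mathcal S(g))\le\sup_B\|f-g\|$. Suppose that a deterministic algorithm approximates $\mathcal S$ with worst case error $\varepsilon\le K$ from $n$ linear functionals. Then a randomized algorithm has error at most $2\varepsilon$, with probability at least $1-\gamma$, using the number (5.1) of function values with $\eta=0$. □

**Proof:** Apply the given algorithm to the output of Theorem 5.1. □

## 6. Complexity of Two Problems.

We first consider nonlinear systems. Let $m\ge2$ and $p=m$, and define

$$(6.1)\qquad H=\{f\in\mathrm{Lip}(K):\ f_i(x)\le0\text{ if }x_i=0,\ \ f_i(x)\ge0\text{ if }x_i=1,\ \ 1\le i\le m\}.$$

This is the $m$-dimensional form of the class $F'$ of [16, Section 3]. Every $f\in H$ has a zero, by the Poincaré-Miranda theorem. Let $n(\varepsilon)$ be the least number of adaptively chosen linear functionals from which a deterministic algorithm finds $x^*$ with $\|f(x^*)\|\le\varepsilon$ for every $f\in H$.

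We use two known results. A *Brouwer function* is a map $\psi$ from $\{1,\dots,\nu\}^m$ to the set consisting of zero and the signed coordinate vectors, with two properties:

- $z+\psi(z)$ always lies in the grid;
- no two points with $\|z-z'\|\le1$ have opposite nonzero values.

Such a map has a zero. Chen and Deng [3] find one with $O(\nu^{m-1})$ evaluations. Chen and Teng [4, Theorem 2.2] prove that, for large $\nu$, every randomized algorithm needs an expected number of at least $(\nu/c^m)^{m-1}$ evaluations on some $\psi$, where $c$ is a constant.

**Theorem 6.1:** For each $m\ge2$ there are $c_m,C_m>0$ such that, for all sufficiently large $K/\varepsilon$,

$$(6.2)\qquad c_m\frac{(K/\varepsilon)^{m-1}}{\ln^7(K/\varepsilon)}\le n(\varepsilon)\le C_m(K/\varepsilon)^{m-1}.$$

The upper bound is attained with function values. □

**Proof:** Identify the grid with the points of mesh $1/(\nu-1)$ in $B$.

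For the upper bound take $\nu=\lceil K/\varepsilon\rceil+1$. Put $\psi(z)=0$ if $\|f(z)\|\le\varepsilon$. Otherwise take the first $i$ with $|f_i(z)|>\varepsilon$, and let $\psi(z)$ be the $i$-th coordinate vector with the sign of $-f_i(z)$. By (6.1) and the Lipschitz condition, $\psi$ is a Brouwer function. So [3] applies.

For the lower bound put

$$\nu=\lceil K/(6m^2\varepsilon)\rceil-1,\qquad \delta=1/(4m).$$

Let $X$ be the set of pairs consisting of a grid point and a component. Let $T$ denote multilinear interpolation on the grid cells. Given a Brouwer function $\psi$, put $w=-\psi\in\mathbb R^X$. For $w'$ with $\|w'-w\|\le\delta$, define $g$ by

$$(6.3)\qquad g_i(x)=\frac K{3m\nu}\big((Tw')_i(x)+\delta(2x_i-1)\big),\qquad1\le i\le m.$$

The partial derivatives of $(Tw')_i$ are bounded by $3(\nu-1)$, so $g\in\mathrm{Lip}(K)$. We have $(Tw')_i\le\delta$ on the face $x_i=0$ and $(Tw')_i\ge-\delta$ on the face $x_i=1$. Thus $g\in H$.

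Suppose that $x$ lies in a cell none of whose vertices is a zero of $\psi$. Then $Tw(x)$ is a convex combination of signed coordinate vectors, no two of them opposite. Its coordinates have absolute values adding up to one, so $\|Tw(x)\|\ge1/m$. Therefore

$$\|g(x)\|\ge\frac K{3m\nu}\Big(\frac1m-2\delta\Big)=\frac K{6m^2\nu}>\varepsilon .$$

Now take an algorithm for $H$ which uses $n$ functionals. The map (6.3) is affine in $w'$, so we may simulate its information by Theorem 1.1 with $\gamma=1/2$. Apply the algorithm to the result, and evaluate $\psi$ at the vertices of a cell containing its output. With probability at least $1/2$, one of them is a zero. Repeating until this happens, we get from [4]

$$(\nu/c^m)^{m-1}\le2\big(C\,n\,m^2\ln^7(2m\nu^m)+2^m\big).$$

This is the lower bound in (6.2). □

So for the class (6.1), in fixed dimension, deterministic function values are optimal among all deterministic linear information up to a power of the logarithm.

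Our second example concerns high dimension. Let $n_{\rm mon}(\varepsilon,m)$ be the least number of adaptively chosen linear functionals from which a deterministic algorithm approximates every coordinatewise nondecreasing $f:B\to[-1,1]$ with $L_1$ error at most $\varepsilon$. Hinrichs, Novak and Woźniakowski [9] raised the question of the power of linear information for this class.

Kunsch [14, Theorem 4.1] proved a lower bound for function values. There are positive constants $c_1,c_2,\varepsilon_0,m_0$ such that a randomized algorithm with expected error $\varepsilon$ needs more than $c_1\exp(c_2\sqrt m/\varepsilon)$ values whenever $m\ge m_0$ and $\varepsilon_0\sqrt{m_0/m}\le\varepsilon\le\varepsilon_0$.

**Theorem 6.2:** There is $c_3>0$ such that, for all sufficiently large $m$ and for $\varepsilon_0\sqrt{m_0/m}\le4\varepsilon\le\varepsilon_0$,

$$(6.4)\qquad n_{\rm mon}(\varepsilon,m)\ge\exp(c_3\sqrt m/\varepsilon).\qquad\square$$

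**Proof:** Put $\nu=\lceil2m/\varepsilon\rceil$ and $\delta=\varepsilon/(4m\nu)$. Divide $B$ into equal cubes indexed by $z\in X=\{0,\dots,\nu-1\}^m$, and put $w(z)=f(z/\nu)$. Along each of the at most $m\nu^{m-1}$ diagonal chains of cubes, the oscillations of $f$ add up to at most $2$. Hence $\|f-\bar w\|_{L_1}\le2m/\nu\le\varepsilon$.

For $\|w'-w\|\le\delta$, define $g$ on cube $z$ by

$$g=\frac{w'(z)+2\delta(z_1+\dots+z_m)}{1+\varepsilon/2}.$$

This function is nondecreasing, has values in $[-1,1]$, and is within $\varepsilon$ of $\bar w$. It depends affinely on $w'$.

Simulate an algorithm with error $\varepsilon$, taking $\gamma=\varepsilon/2$, and truncate its output to $[-1,1]$. The expected $L_1$ error for $f$ is at most $3\varepsilon+2\gamma=4\varepsilon$. The number of values used is at most $n_{\rm mon}(\varepsilon,m)\,(m/\varepsilon)^{C}$. In the stated range the last factor is polynomial in $m$, so Kunsch's bound gives (6.4). □

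## 7. Final Remarks.

The comparison does not extend to algorithms which choose their linear functionals at random. Theorem 1.1 can be applied for each outcome of their random choices, but $g$ then depends on that outcome.

This restriction cannot be removed. Let $f_1,f_2\in\{-1,1\}^d$, with $d$ a power of two, and let $\mathsf H$ be the orthogonal Walsh-Hadamard matrix. Consider deciding whether $\langle f_1,\mathsf Hf_2\rangle/d$ is at least $3/5$ or is at most $1/100$ in absolute value. This takes $\Omega(\sqrt d/\ln d)$ random function values [1]. On the other hand, for a uniformly chosen index $i$, the product $f_1(i)\,(\mathsf Hf_2)(i)$ is an unbiased estimate with bounded variance. So a bounded number of random linear functionals suffices, even after a small perturbation of $f_1$ and $f_2$ in the maximum norm.

We have not tried to minimize the power of the logarithm in (1.3). It is open whether $O(n\delta^{-2})$ values suffice for fixed $\gamma$ when the simulation may inspect all of $N_n$ in advance. It is also open whether the logarithm in (6.2) can be removed.

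Finally, Theorem 5.1 preserves an upper Lipschitz bound but not a lower one. It therefore does not apply as it stands to the two-way Lipschitz classes proposed in [16, Section 6].
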